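# Relabeling avalanches and the stability limit of planted communities.

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Girvan–Newman benchmark, chance gives some nodes more neighbors in a foreign group than in their own. Floretta, Liechti, Flammini and De Los Rios proposed to relabel such nodes repeatedly, and linked the resulting loss of the native partition to the detectability limit. We determine rigorously where this loss occurs. For $l$ equal groups, $N$ nodes and mean degree $k=o(N)$, with $k/l$ growing faster than every power of $\log N$, there is an explicit sharp threshold. On one side, almost all nodes keep their labels under every order of updates. On the other, two sweeps in random order merge the network into one community. For fixed $l$ the critical mixing parameter is $\frac{l-1}{l}\big(1-(1+o(1))\sqrt{2\log k/(lk)}\big)$. For the worst-case order, it suffices that $k\to\infty$, $k=o(N)$ and $k/l$ outgrow every power of $\log k$. Stability and detectability differ in both directions. For fixed $l$, relabeling can erase a partition that is almost exactly recoverable. For $l=k^\beta$ with $0.745\le\beta<1$, it can preserve a partition of which no algorithm recovers a positive fraction.

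---

The standard test of a community detection method is the benchmark of Girvan and Newman [1], built on the *planted $l$-partition model* [2]. Its $N=ln$ nodes form $l\ge2$ *native* groups $V_1,\dots,V_l$ of size $n$. Edges appear independently, with probability $p_{in}$ inside a group and $p=p_{out}$ between groups. We assume $0<p\le p_{in}\le 1/2$. The mean degree is $k=(n-1)p_{in}+(l-1)np$, and the mixing parameter is $\mu=(l-1)np/k$. We measure its distance from the structureless value $\mu^{ER}=(l-1)/l$ by writing
$$\mu=\mu^{ER}\Big(1-\frac{\alpha}{\sqrt k}\Big).\tag{1}$$
The detectability limit found by belief propagation and spectral methods is $\alpha=1$ [3,4].

Floretta *et al.* [5] asked whether the native groups are still communities near this limit. They started from the native labels and repeatedly moved nodes to the group holding most of their neighbors. From simulations and a branching argument, they concluded that the native partition is lost at a constant $\alpha=\alpha_l$, which tends to 1 as $l$ grows. On this reading, detection fails because the planted structure is no longer the community structure of the network. Here we locate the transition and test that interpretation.

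We use the following rule, a form of label propagation [6]. An *updated* node keeps its label if that label is among the most frequent in its neighborhood. Otherwise it takes a uniformly chosen most frequent label. A *sweep* updates every node once, one at a time. A *schedule* is any sequence of updates, single or simultaneous, and may depend on the graph. The process always starts from the native partition.

The number of neighbors of a node in a foreign group has standard deviation $s$, and the native group has an advantage of $\Delta$ standard deviations, where
$$s=\sqrt{np(1-p)},\qquad \Delta=\frac{n(p_{in}-p)}{s}.$$
With independent standard normal variables $Z_j$, put
$$\varepsilon=\mathbb P\Big(\max_{2\le j\le l}Z_j>Z_1+\Delta\Big),\qquad R=\varepsilon s.\tag{2}$$
Thus $\varepsilon$ is the Gaussian approximation to the fraction of initially misplaced nodes.

The branching criterion of [5] puts the transition at $\varepsilon s^2\approx1$. The following heuristic suggests $\varepsilon s\approx 1$ instead. If a group gains $x$ members, every node gains about $px$ neighbors in it, which is $px/s$ standard deviations. Up to logarithms, this attracts $\varepsilon n\cdot px/s\approx Rx$ further nodes. Differences in group size should therefore grow when $R$ is large. We prove that $R$ decides the outcome, for any number of groups. Below, $C_0$ is a sufficiently large absolute constant. All proofs are in the Supplementary Information (SI).

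**Theorem 1 (random order).** *Let $N\to\infty$ with $R\ge(\log N)^{C_0}$. Perform one sweep in uniformly random order, and a second in any order. With probability tending to 1, all nodes then have the same label.*

**Theorem 2 (every order).** *Let $k\to\infty$ with $s\ge(\log k)^{C_0}$. The following hold with probability tending to 1, however large $n$ is.*

*(a) If $R\le(\log k)^{-C_0}$, there is a set of at most $N/s$ nodes outside which no label ever changes, under any schedule.*

*(b) If $R\ge(\log k)^{C_0}$, some sequence of single updates gives the same label to $(1-o(1))N$ nodes.*

The groups are exactly equal in Theorem 1, so the winner is selected by the fluctuations of the first updates. Solving $R\approx1$ for $\alpha$ gives
$$\alpha_*(k,l)=\frac1{\sqrt l}\times\begin{cases}\sqrt{2\log(kl)}, & l\le k^{1/3},\\[2pt] \sqrt{2\log l}+\sqrt{\log(k/l)}, & l\ge k^{1/3}.\end{cases}\tag{3}$$

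**Corollary 3 (sharp threshold).** *Let $k\to\infty$ with $k=o(N)$ and $\log(k/l)/\log\log k\to\infty$. Set $\alpha=\kappa\alpha_*$ in Eq. (1), with $\kappa>0$ fixed.*

*If $\kappa>1$, the conclusion of Theorem 2(a) holds. If $\kappa<1$, the conclusion of Theorem 2(b) holds. If $\kappa<1$ and also $\log(k/l)/\log\log N\to\infty$, the conclusion of Theorem 1 holds.*

In the range where both sides apply to random sweeps, the normalized mutual information between the relabeled and native partitions thus jumps from $1-o(1)$ to 0 at $\alpha_*$.

For fixed $l$, the coefficient $\alpha_*\sim\sqrt{2\log k/l}$ is not a constant. Nor does it settle at 1 as $l$ grows: it crosses 1 at $l\sim2\log k$ and then tends to 0. Both effects are easy to miss numerically. At $k=1024$, Eq. (3) gives $2.8$, $2.0$ and $1.5$ for $l=2,4,8$.

For fixed $l$, efficient algorithms recover all but $o(N)$ native labels as soon as $\alpha\to\infty$ [7]. At $\alpha=\alpha_*/2$, therefore, relabeling destroys a partition that can be reconstructed almost perfectly. With many groups the opposite happens.

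**Theorem 4 (stable but undetectable).** *Fix $\beta$ with $(7-4\sqrt2)^{-1}=0.7445\ldots<\beta<1$. There is $\kappa>1$ with the following property. Let $k\to\infty$, $k=o(N)$, $l=k^{\beta+o(1)}$ and $\alpha=\kappa\alpha_*$, and let the native partition be uniformly random. Then the conclusion of Theorem 2(a) holds. Yet any partition computed from the graph alone agrees with the native one on only $o(N)$ nodes, in probability, under the best one-to-one matching of classes.*

The closest rigorous work concerns majority dynamics without planted structure. Benjamini *et al.* [8] described the amplification of a lead by the square root of the degree. Goel and Sah [9] proved consensus for two labels and simultaneous updates on Erdős–Rényi graphs of polynomial degree, from a lead of order $\sqrt N$. As they do, we reveal degrees rather than edges and expand around an exactly symmetric state. A fixed number of labels was treated in [10] for degree $\gg N^{2/3}$, and sequential updates with biased signals in [11]. The amplification of a chance imbalance during one greedy pass already appears in [2].

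On block models, Refs. [12,13] resample edges as opinions change and keep $p_{in}/p_{out}$ bounded away from 1, while in Ref. [14] nodes poll only two or three neighbors. In our setting the graph is fixed, whole neighborhoods are polled, and $p_{in}/p_{out}\to1$ at the threshold. The proof of Theorem 2(a) extends the control of nodes with small margins used for exact recovery in [15].

Theorem 4 uses the recovery limit $\Delta^2\sim4\log l$ and a truncated moment argument, both known for the Gaussian version of the model [16]. The theorem parallels the cavity prediction that belief propagation can have a stable accurate fixed point where inference is impossible [17].

We have not proved collapse for simultaneous updates, or for random sweeps when $R$ is below a power of $\log N$. In particular, when $n\to\infty$ before $k\to\infty$, the threshold is established only for the worst-case order. Within the ranges covered, the results support the warning of [5] that the native partition need not be the community structure of a benchmark network. They also show that this loss does not explain the detectability limit, since either can occur without the other.

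---

## Supplementary Information

### S1. Estimates for one node

We take $L=\log N$ in S2 and $L=\log k$ in S3 and S4. In each case $l,s\le e^L$ and $s\ge L^{C_0}$. We often use
$$s/n\le p/s\le 2s/n\le n^{-1/2}\le 1/s .$$

A quantity is *negligible* if it is $O(e^{-DL})$, where $D$ can be made as large as we wish by changing constant factors elsewhere. The notation $\tilde O$ hides a power of $L$ whose exponent is absolute and independent of $C_0$. We write $x\approx_\eta x'$ if $x=(1+\tilde O(\eta))x'$ up to a negligible additive term. In every use, $\tilde O(\eta)=o(1)$ once $C_0$ is large. Unmarked norms are maximum norms, and "whp" means with probability tending to 1.

We use three standard tools.

* **Local limit theorem** (Platonov; see [18]). If $X$ is a sum of independent Bernoulli variables with variance $v$, then $\mathbb P(X=r)$ differs from the matching normal density by $O(1/v)$, uniformly in $r$.
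* **Freedman's inequality** [19]. A martingale with increments at most $b$ and total conditional variance at most $v$ stays within $O(\sqrt{vL}+bL)$, except with negligible probability. Similarly, for $0<\delta\le1$, a sum of adapted indicators stays within $\delta\Lambda+O(L/\delta)$ of its compensator $\Lambda$ at all times.
* **Finner's inequality** [20]. Suppose indicators $I_u$ are functions of independent variables, each of which affects at most two of them. Then $\mathbb Ee^{\lambda\sum I_u}\le\prod(\mathbb Ee^{2\lambda I_u})^{1/2}$, so Chernoff bounds hold with half the usual exponent.

Call $X$ *regular* if it has variance $\Theta(s^2)$ and is, up to an integer shift, a sum of independent Bernoulli variables. Its *window* consists of the values within $O(s\sqrt L)$ of its mean. The complement of the window has negligible probability.

**Lemma 1.** *(a) On its window, the mass function of a regular variable is $1+\tilde O(1/s)$ times the matching normal density.*

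*(b) Let $P_q$ be the law of a Bernoulli sum with parameters $q=(q_u)$. Suppose the laws on the segment from $q$ to $q'$ are regular and have $r$ in their windows. Then*
$$\log\frac{P_q(r)}{P_{q'}(r)}=\tilde O\big(\|q-q'\|_1/s\big).$$
*If every $q'_u$ equals the average $\bar q$ of $q$, the left side is also $\tilde O\big(\sum_u(q_u-\bar q)^2/s\big)$.*

*Proof.* (a) The cumulant generating function $\psi$ satisfies $|\psi'''|\le\psi''$. Hence $\psi'(\lambda)=r$ for some $\lambda=O(\sqrt L/s)$. With $v=\operatorname{Var}X$, we have $\psi''(\lambda)=ve^{O(|\lambda|)}$ and
$$\psi(\lambda)-\lambda r=-\frac{(r-\mathbb EX)^2}{2v}+O(s^2|\lambda|^3).$$
The law tilted by $e^{\lambda X}$ is again a Bernoulli sum. Apply the local limit theorem at its mean $r$.

(b) Let superscripts denote deleted summands. Then
$$\partial_uP(r)=P^u(r-1)-P^u(r),$$
$$(\partial_u-\partial_{u'})P(r)=(q_{u'}-q_u)\big[P^{uu'}(r-2)-2P^{uu'}(r-1)+P^{uu'}(r)\big].$$
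By (a), each probability on the right is $(1+\tilde O(1/s))P(r)$. Integrating the first identity gives the first bound. If there are $M$ parameters, the derivative of $\log P$ in the direction $q-\bar q$ equals
$$\frac1{2M}\sum_{u,u'}(q_u-q_{u'})(\partial_u-\partial_{u'})\log P .$$
The second identity now gives the second bound. ∎

Consider a node with label $i$ and independent regular counts $X_1,\dots,X_l$ of neighbors with each label. Its update selects the largest score $Y_j=X_j+\xi_j$, where $\xi_i=1$ and the other $\xi_j$ are independent and uniform on $(0,1)$. Define:

* $\Phi_{ij}$, the probability that $j$ wins;
* $\Pi^i_{jh}$, for $h\ne j$, the probability that $j$ wins but $h$ would win if $X_h$ were raised by one;
* $G_{ij}(y)$, for $y\in\mathbb R^l$, the probability that $h=j$ maximizes $Z_h+y_h+\Delta\mathbf 1_{h=i}$.

The next lemma loses no power of $l$, which is what allows many groups.

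**Lemma 2.** *(a) If the mass function of every $X_j$ changes by a factor $e^{\tilde O(\eta)}$ on its window, the new values of $\Phi_{ij}$ and $\Pi^i_{jh}$ are $\approx_\eta$ the old ones.*

*(b) Let $\eta\ge1/s$. Suppose each $X_j$ has variance $s^2(1+\tilde O(\eta))$ and mean $np+s(y_j+\Delta\mathbf 1_{j=i}+\tilde O(\eta))$. Then $\Phi_{ij}\approx_\eta G_{ij}(y)$.*

*Proof.* Condition all variables on their windows, at negligible cost. For each label $f$, both $F_f(r)=\mathbb P(Y_f<r)$ and $1-F_f(r)$ change by a factor $e^{\tilde O(\eta)}$. Treating $F_f\le1/2$ and $F_f>1/2$ separately, we see that $\log F_f$ changes by $\tilde O(\eta)|\log F_f|$.

Any product of the $F_f(r)$ is therefore raised to a power $1+\tilde O(\eta)$. Either it is negligible before and after, or it changes by a factor $1+\tilde O(\eta)$. Both $\Phi_{ij}$ and $\Pi^i_{jh}$ are integrals of such a product against the law of at most two scores. This proves (a).

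For (b), first let $\xi_i$ be uniform on $(0,1)$ or on $(1,2)$. By Lemma 1(a), the scores then have densities within a factor $e^{\tilde O(\eta)}$ of the Gaussian ones on their windows, and the same argument applies. The true value of $\Phi_{ij}$ lies between these two cases. ∎

The function $G_{ij}$ increases in $y_j$ and decreases in the other coordinates. For $j\ne i$ we have $G_{ij}(0)=\varepsilon/(l-1)\le e^{-\Delta^2/4}$.

**Lemma 3.** *If $j\ne i$ and $y_h\ge y_j$ for some $h\ne j$, then $\partial_{y_j}\log G_{ij}(y)\ge1/2$.*

*Proof.* The derivative is $\mathbb E[Z_j\mid j\text{ wins}]$. Let $\varphi$ and $F$ be the normal density and distribution function. The conditional density of $Z_j$ is proportional to $\varphi(z)F(z-d)$ times a nondecreasing function, for some $d\ge0$. By log-concavity, $F(z-d)/F(z)$ is nondecreasing. The conditional law thus dominates the law with density $2\varphi F$, whose mean is $1/\sqrt\pi$. ∎

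For the *initial law* $X_j\sim\mathrm{Bin}(n,p_{ij})$, where $p_{ii}=p_{in}$ and $p_{ij}=p$ otherwise, put $\bar\Pi=\sum_i\Pi^i_{jh}$. By symmetry this is the same for all $j\ne h$.

**Lemma 4.** *If $R\ge1$, then $\varepsilon/(4ls)\le\bar\Pi\le\tilde O(\varepsilon/(ls))$.*

*Proof.* Here $\Delta^2\le4\log(ls)=O(L)$, so Lemma 2(b) applies with $\eta=1/s$. Raising $X_j$ by one increases $\sum_i\Phi_{ij}$ by $(l-1)\bar\Pi$. Before and after this change, every off-diagonal $\Phi$ is $\approx_{1/s}\varepsilon/(l-1)$. Since $\Phi_{jj}=1-\sum_{h\neq j}\Phi_{jh}$, the upper bound follows.

Now fix $i\ne j$ and lower $X_j$ by $m=\lceil\sqrt s\rceil$. By Lemmas 2(b) and 3, $\Phi_{ij}$ falls by at least $m\varepsilon/(3s(l-1))$. This fall is a sum of $m$ one-step changes. By Lemmas 1(a) and 2(a), each is $\approx_{m/s}\sum_{h\ne j}\Pi^i_{hj}$. Summing over $i\ne j$ gives the lower bound. ∎

### S2. Proof of Theorem 1

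As in Lemma 4, $\Delta=O(\sqrt L)$, so $p_{in}-p=\tilde O(s/n)$. Set
$$\theta=R^{-1/50},\qquad \zeta=\theta^3,\qquad a=\sqrt{s/n},\qquad\gamma=p\bar\Pi .$$
Lemma 4 and $s\ge R$ give
$$\frac R{4N}\le\gamma\le\tilde O\Big(\frac RN\Big),\qquad a\le R^{-1/2},\qquad n^{-1/2}\le\zeta a,\qquad \frac ps\le2a^2.$$
Let $t_1$ be the least $t$ with $(1+\gamma)^ta\ge\theta^4$. Then $1\le\gamma t_1\le L$, and so $t_1/N=\tilde O(1/R)$.

**Step 1: revealing the network.** After $t$ steps of the first sweep, let $U_i$ be the set of unvisited nodes of $V_i$, and let $n_i=|U_i|$. Let $N_j$ be the number of nodes with label $j$. For a visited node $u$, let $q_{ui}$ be the fraction of $U_i$ adjacent to $u$. For $u\in U_h$, put $q_{ui}=p_{hi}$.

Let $\mathcal F_t$ record the visited nodes in order, their labels, the edges among them, and the numbers $q_{ui}$. All nodes of $U_i$ have carried label $i$ throughout. The history therefore depends on the edges from a visited node to $U_i$ only through their number.

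Given $\mathcal F_t$, these edge sets are thus independent and uniform subject to their sizes, and the edges between unvisited nodes keep their original law. In particular, for $v\in U_i$, the adjacency indicators $A_{uv}$ are independent Bernoulli$(q_{ui})$ variables. From now on, $\Phi_{ij}$ and $\Pi^i_{jh}$ refer to this conditional law unless stated otherwise. The next node belongs to $U_i$ with probability $w_i=n_i/(N-t)$.

Given the order, $n_iq_{ui}$ is binomial for each visited $u$. Hypergeometric and binomial tail bounds show that whp, for all $t\le N/2$, $u$ and $i$,
$$n_i=n(1-t/N)+\tilde O(\sqrt n),\qquad q_{ui}=p+\tilde O(s/n).\tag{S1}$$
We stop the analysis if (S1) fails. Until then, $w_i=(1+\tilde O(n^{-1/2}))/l$.

Define
$$y_j=\frac ps(N_j-n),\qquad B_{ij}=\frac1s\sum_{u\text{ with label }j}(q_{ui}-p_{ij}),\qquad \rho=\frac tN+\frac{1+\max_jy_j}{s}.$$
The vector $y$ measures the imbalance, and its coordinates sum to zero. The matrix $B$ measures the bias created by conditioning on the past.

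Only visited nodes contribute to $B_{ij}$, and $N_j-n_j=\tilde O(\rho n)$ of them have label $j$. Hence $\|B\|$ and $|N_j/n-1|$ are $\tilde O(\rho)$. For $v\in U_i$, the count $X_j$ has mean $p_{ij}N_j+sB_{ij}+O(1)$. Consequently
$$\mathbb E[X_j\mid\mathcal F_t]=np+s\big(y_j+\Delta\mathbf 1_{j=i}+\tilde O(\rho)\big),\qquad\operatorname{Var}(X_j\mid\mathcal F_t)=s^2(1+\tilde O(\rho)).\tag{S2}$$
As long as $\rho\le R^{-1/2}$, Lemma 2(b) gives $\Phi_{ij}\approx_\rho G_{ij}(y)$.

**Step 2: the drift is linear.** The Gaussian approximation is too coarse at first, because the imbalance may be far smaller than its error. We compare instead with an exactly symmetric law.

Work up to time $t_1$, and stop also if $\|y\|>\zeta$. Before stopping, $\rho=\tilde O(1/R)$ and
$$\Phi_{ij}\approx_\zeta\varepsilon/(l-1)\qquad(i\ne j).\tag{S3}$$
Let $\omega$ be the largest difference between two diagonal entries of $B$, or between two off-diagonal entries. Put $\bar B_{ij}=B_{11}$ for $i=j$ and $\bar B_{ij}=B_{12}$ otherwise. For an integer vector $\mathbf M$, let $\mathsf P_{\mathbf M}$ give a node with label $i$ the independent counts
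$$X_j\sim\mathrm{Bin}(M_j,\;p_{ij}+s\bar B_{ij}/n).$$
Write $\mathbf N=(N_1,\dots,N_l)$ and $\mathbf n=(n,\dots,n)$. Lemmas 1(b) and 2(a) give three comparisons, valid for all $\Phi$ and $\Pi$:

1. The true values are $\approx_\eta$ those under $\mathsf P_{\mathbf N}$, where $\eta=\omega+\|y\|/s+n^{-1/2}$. This remains so if one Bernoulli summand is deleted.
2. For $\mathbf M$ coordinatewise between $\mathbf n$ and $\mathbf N$, the values under $\mathsf P_{\mathbf M}$ are $\approx_{\|y\|}$ those under $\mathsf P_{\mathbf n}$.
3. The values under $\mathsf P_{\mathbf n}$ are $\approx_{1/R}$ those under the initial law.

The last two follow from the $\ell^1$ bound of Lemma 1(b). For the first, adding or deleting one summand costs $\tilde O(p/s)$. Replacing the parameters by their average costs $\tilde O(n(s/n)^2/s)$. Both costs are $\tilde O(n^{-1/2})$. Moving the common parameter to its value in $\mathsf P_{\mathbf N}$ costs $\tilde O(|B_{ij}-\bar B_{ij}N_j/n|)=\tilde O(\omega+\|y\|/s)$.

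By comparison 1 and (S3), the one-step drift of $y_j$ is
$$\frac ps\sum_{i\ne j}(w_i\Phi_{ij}-w_j\Phi_{ji})=\frac p{sl}\,D_j(\mathbf N)+\tilde O(\gamma\eta),$$
where $D_j(\mathbf M)$ is the value of $\sum_i\Phi_{ij}-1$ under $\mathsf P_{\mathbf M}$. By symmetry, $D_j(\mathbf n)=0$.

Raising $M_h$ by one adds a Bernoulli variable of parameter $p(1+\tilde O(1/s))$ to $X_h$. By comparisons 2 and 3, this changes $D_j$ by $-(1+\tilde O(\zeta))\gamma$ if $h\ne j$, and by $(1+\tilde O(\zeta))(l-1)\gamma$ if $h=j$. Telescoping from $\mathbf n$ to $\mathbf N$ and using $\sum_hy_h=0$, we obtain
$$\mathbb E[y(t+1)-y(t)\mid\mathcal F_t]=\gamma y+\tilde O\big(\gamma(\zeta\|y\|+\omega+n^{-1/2})\big).\tag{S4}$$

It remains to bound $\omega$. When $v\in U_h$ is visited, $sB_{ij}$ changes by
$$\frac{\mathbf 1_{h=i}}{n_i-1}\sum_{u\text{ visited, label }j}(q_{ui}-A_{uv})\;+\;\mathbf 1_{\{v\text{ gets label }j\}}\big(q_{vi}(t+1)-p_{ij}\big).$$
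The first term is centered. The edges from $v$ to $U_i$ are exchangeable, so conditioning on one of them shows that the second term has mean
$$(p_{hi}-p_{ij})\Phi_{hj}+p_{hi}(1-p_{hi})\times\begin{cases}\sum_{f\ne i}\Pi^h_{fi},&j=i,\\-\Pi^h_{ji},&j\ne i.\end{cases}$$
Here $\Pi$ is computed with that edge deleted. The coefficient of $\Phi_{hj}$ vanishes when $h=j$.

Average over $h$ with weights $w_h$ and divide by $s$. The absolute values of the resulting terms sum to $\tilde O(\varepsilon/N+\gamma/s)=\tilde O(\gamma/s)$. Each term is $\approx_{\omega+\|y\|+n^{-1/2}}$ its value under $\mathsf P_{\mathbf n}$ with weights $1/l$. For that symmetric choice, the total depends only on whether $i=j$, so it does not contribute to $\omega$.

The increment of $B_{ij}$ vanishes unless $v\in V_i$ or $v$ gets label $j$, an event of conditional probability $O(1/l)$. It is always at most $N$ in absolute value, and is $\tilde O(1/n)$ except with negligible conditional probability. After truncation, Freedman's inequality bounds the martingale parts of all $B_{ij}$ by $\tilde O(n^{-1/2})$ whp. Therefore
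$$\omega(t)\le\tilde O(n^{-1/2})+\tilde O(\gamma/s)\sum_{t'<t}\big(\omega(t')+\|y(t')\|+n^{-1/2}\big).$$
Put $y^*(t)=\max_{t'\le t}\|y(t')\|$. Since $\gamma t\le L$, taking maxima gives $\omega(t)=\tilde O(n^{-1/2}+y^*(t)/s)$. Thus whp, at all times before stopping, (S4) becomes
$$\mathbb E[y(t+1)-y(t)\mid\mathcal F_t]=\gamma y(t)+\tilde O\big(\gamma\zeta\,(y^*(t)+a)\big).\tag{S5}$$

**Step 3: a leader emerges.** Let $\chi_t=\mathbf N(t)-\mathbf N(t-1)$. It is either zero or a difference of two coordinate vectors. By (S3), each nonzero value has conditional probability $(1+\tilde O(\zeta))\varepsilon/(l(l-1))$.

Couple $\chi_t$ maximally, step by step, to independent vectors $\chi^0_t$ for which these probabilities are exactly $\varepsilon/(l(l-1))$. After stopping, draw the $\chi_t^0$ independently. Before stopping, a given coordinate of $\chi_t-\chi^0_t$ is nonzero with conditional probability $\tilde O(\zeta\varepsilon/l)$. Set
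$$x_t=\frac ps(1+\gamma)^{-t}\chi^0_t,\qquad S(t)=x_1+\dots+x_t.$$
Each coordinate of $S(t_1)$ has variance $v_*=\Theta\big(p^2\varepsilon/(s^2l\gamma)\big)$, which is within a power of $L$ of $a^2$. Also $\|x_t\|\le2a^2$. Hence $\max_{t\le t_1}\|S(t)\|=\tilde O(a)$, except with negligible probability.

The martingale with increments $\frac ps(1+\gamma)^{-t}(\chi_t-\mathbb E[\chi_t\mid\mathcal F_{t-1}]-\chi^0_t)$ is $\tilde O(\sqrt\zeta\,a)$ whp, by Freedman's inequality. Let $H$ be the maximum of $(1+\gamma)^{-t}\|y(t)\|$ up to and including the stopping time. Summing (S5) and using $\gamma t\le L$ gives
$$(1+\gamma)^{-t}y(t)=S(t)+\tilde O(\sqrt\zeta\,a)+\tilde O\big(\zeta(H+a)\big).$$
It follows that $H=\tilde O(a)$, and so $\|y\|=\tilde O(\theta^4)<\zeta$. Thus whp we reach $t_1$ without stopping, and
$$(1+\gamma)^{-t_1}y(t_1)=S(t_1)+\tilde O(\theta^{3/2}a).\tag{S6}$$

We next show that the two largest coordinates of $S=S(t_1)$ differ by more than $b=\theta a$ whp. We use the soft maximum, a standard device for maxima of random vectors [21]. Let $\sigma_j(z)=e^{z_j/b}/\sum_he^{z_h/b}$, and for a probability vector $\sigma$ let
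$$Q_\sigma(x)=\tfrac12\sum_{j,h}\sigma_j\sigma_h(x_j-x_h)^2.$$
Then $\frac d{du}\langle x,\sigma(z+ux)\rangle=Q_{\sigma(z+ux)}(x)/b$. If $\|x\|\le b$ and $|u|\le1$, the weights $\sigma(z+ux)$ and $\sigma(z)$ agree within a factor $e^2$.

The $x_t$ are independent and symmetric, with $\|x_t\|\le b$. Writing $S^t=S-x_t$, we get
$$\mathbb E\max_jS_j\ge\mathbb E\langle S,\sigma(S)\rangle=\frac12\sum_t\mathbb E\langle x_t,\sigma(S^t+x_t)-\sigma(S^t-x_t)\rangle\ge\frac{e^{-4}}b\sum_t\mathbb E\,Q_{\sigma(S^t)}(x_t).$$
Distinct coordinates of $x_t$ are negatively correlated. So for fixed $\sigma$, we have $\mathbb EQ_\sigma(x_t)\ge(1-\sum_j\sigma_j^2)\,\mathbb Ex_{t,1}^2$.

If the top gap of $S$ is at most $b$, that of $S^t$ is at most $3b$. In that case $1-\sum_j\sigma_j(S^t)^2\ge1/(1+e^3)$. Therefore
$$\mathbb P(\text{top gap of }S\le b)=O\big(b\,\mathbb E\max_jS_j/v_*\big)=\tilde O(\theta)=o(1).$$
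Put $g=\theta^5/4=R^{-1/10}/4$. By (S6), whp there is a label $J$ with $y_J(t_1)\ge y_j(t_1)+2g$ for all $j\ne J$.

**Step 4: the lead grows.** Define the Gaussian inflow $I_j=\sum_{i\ne j}G_{ij}(y)$ and outflow $O_j=1-G_{jj}(y)$. If $y_J\ge y_j+g$ for all $j\ne J$, then for these $j$
$$O_J\le\varepsilon\le I_J,\qquad O_J\le O_j,\qquad I_j\le e^{-g/2}I_J.\tag{S7}$$
The first statement follows by raising every coordinate to $y_J$. For the other two, swap coordinates $j$ and $J$, which exchanges their flows. Raise coordinate $J$ back from $y_j$ to $y_J$, and then lower coordinate $j$ back to $y_j$. Both moves increase every $G_{iJ}$. By Lemma 3, the first move multiplies $G_{iJ}$ by at least $e^{g/2}$ for each $i\ne J$.

Let $\Lambda(t)=\frac p{sl}\sum_{t_1\le t'<t}I_J(y(t'))$. Let $t_2$ be the first time after $t_1$ at which the lead of $J$ is below $g$, or $y_J>3g^{-2}$, or $\Lambda\ge g^{-2}$. By (S7), $\Lambda$ gains at least $R/N$ per step before $t_2$. Hence $t_2/N$ and $\rho$ are $\tilde O(R^{-4/5})$ in this period, and the Gaussian approximation of Step 1 applies.

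For each label, count its arrivals and its departures since $t_1$, and multiply by $p/s$. By the bound for adapted indicators, whp each of these quantities is within a factor $1\pm g^2$ of the corresponding sum of $\frac p{sl}I_j$ or $\frac p{sl}O_j$. The additive error is $\tilde O(g^{-2}p/s)=O(g^2)$. With (S7), this gives, for $t\le t_2$ and $j\neq J$,
$$y_J\le1+2\Lambda,$$
$$y_J-y_j\ge2g+\big[1-g^2-(1+g^2)e^{-g/2}-2g^2\big]\Lambda-O(g^2)\ge g+\frac{g\Lambda}3 .$$
So the stop occurs because $\Lambda\ge g^{-2}$. At time $t_2=o(N)$ the lead is therefore at least $1/(3g)\ge L$.

**Step 5: consensus.** At time $t_2$, (S2) shows that every unvisited node expects at least $s(L-\Delta-1)$ more neighbors with label $J$ than with any other label. By Bernstein's inequality and a union bound, whp $J$ is the strict plurality label for all of them. Moves to $J$ preserve this property, so they all have label $J$ at the end of the sweep.

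Whp, every node also has more than half of its neighbors among the last nine tenths of the order, since $Np\ge s^2\gg L$ and $p_{in}\sim p$. Those nodes all carry $J$. They therefore keep it, and every other node takes it in the second sweep. ∎

### S3. Proof of Theorem 2

**Part (a).** Put $w=sL^{-C_0/2}$, so that $w\gg L$. Let $X_j(u)$ be the number of neighbors of $u$ in $V_j$. Say that $u\notin V_j$ is *loose toward $j$* if $X_j(u)\ge\max_hX_h(u)-w$.

Even conditionally on one edge at $u$, this is no more likely than a win for $j$ after $X_j$ is raised by $\lceil w\rceil+2$. If $\Delta\le10\sqrt L$, Lemma 2(b) bounds that probability by $2\varepsilon/(l-1)+k^{-24}$, and also $p_{in}\le2p$. If $\Delta>10\sqrt L$, monotonicity in $p_{in}$ bounds it by its value at $\Delta=10\sqrt L$, which is at most $k^{-24}$.

Let $T_j$ consist of the nodes loose toward $j$, together with the nodes of $V_j$ that are loose toward some label. In both cases, the expected number of neighbors of a given node in $T_j$ is at most $8np\varepsilon+1\le16sR+1=o(w)$.

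Call a node *crowded* if it has more than $w/8$ neighbors in some $T_j$. The event that $u$ is adjacent to a given node and lies in $T_j$ depends only on the edges at $u$. By Finner's inequality, a node is crowded with probability at most $le^{-\Omega(w)}\le k^{-12}$. So whp at most $m=\lfloor Nk^{-10}\rfloor$ nodes are crowded.

Starting from the crowded nodes, repeatedly add any node with more than $w/8$ neighbors in the current set. Call the final set $W$. If $m=0$, it is empty. If $m\geq1$ and at least $m$ nodes are added, then some $2m$ nodes span at least $mw/8$ edges. Since $mp_{in}\le2k^{-8}$, this has probability at most
$$\binom N{2m}\Big(\frac{16e\,mp_{in}}w\Big)^{mw/8}\le(ek^{10})^{2m}k^{-mw}=o(1).$$
Hence $|W|\le2Nk^{-10}$ whp.

We claim that, under any schedule, a node outside $W$ only ever carries its native label or a label toward which it is loose. Suppose this holds so far, and let $v\notin W$. Its count of label $j$ can differ from $X_j(v)$ only through neighbors in $T_j\cup W$, and so by at most $w/4$. If $v$ now takes a foreign label $j$, then $j$ is currently most frequent around $v$. Thus $X_j(v)\ge\max_hX_h(v)-w/2$, which proves the claim.

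Only loose nodes and nodes of $W$ can therefore change label. The expected number of loose nodes is at most $(2\varepsilon+k^{-23})N=o(N/s)$. Markov's inequality completes the proof.

**Part (b).** Now $\Delta=O(\sqrt L)$. By Lemma 2(b), a node outside $V_1$ has 1 as its strict plurality label with probability at least $\varepsilon/(2(l-1))$. By Finner's inequality, whp there are at least $m=\lceil\varepsilon n/4\rceil$ such nodes. Update a set $S$ of $m$ of them, one at a time. They all take label 1.

We have $pm\ge sR/4$ and $N/m\le k^3$. Consider the event that some set of $m$ nodes has $\lceil m/L\rceil$ outside nodes, each with fewer than $pm/2$ neighbors in it. Its probability is at most
$$\binom Nm^2e^{-pm^2/(8L)}=o(1).$$
So all but $o(N)$ nodes outside $S$ have gained at least $sR/8$ neighbors with label 1.

Whp, for all but $o(N)$ nodes, the $l$ initial counts differ by only $O(s\sqrt L)\ll sR$. Hence 1 is now the strict plurality label for all but $o(N)$ nodes. Updating them in any order completes the proof. ∎

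### S4. Proofs of Corollary 3 and Theorem 4

**Corollary 3.** Let $F$ be the normal distribution function and put $z_l=\sqrt{2\log l}$. Then
$$\varepsilon=\mathbb E\big[1-F(Z_1+\Delta)^{l-1}\big]=\Theta\Big(\mathbb E\min\big\{1,\;l\,(1-F(Z_1+\Delta))\big\}\Big).$$
For $\Delta=O(\sqrt L)$, the normal tail estimate gives $\log(1/\varepsilon)=\mathcal E(\Delta)+O(\log L)$, where
$$\mathcal E(\Delta)=\min_x\frac{(x-\Delta)^2+(x_+^2-z_l^2)_+}2=\begin{cases}0,&\Delta\le z_l,\\(\Delta-z_l)^2/2,&z_l\le\Delta\le2z_l,\\\Delta^2/4-\log l,&\Delta\ge2z_l.\end{cases}$$
This function is convex and vanishes at 0. By Eq. (3), $\mathcal E(\alpha_*\sqrt l)=\frac12\log(k/l)$.

Eq. (1) is equivalent to $(n-1)p_{in}-np=\alpha\sqrt k$. Under the hypotheses, this gives $p_{in}\sim p\to0$, $s^2\sim k/l$ and $\Delta\sim\kappa\alpha_*\sqrt l$. By convexity, there is $c=c(\kappa)>0$ such that eventually $R\le(k/l)^{-c}$ if $\kappa>1$, and $R\ge(k/l)^c$ if $\kappa<1$. Theorems 1 and 2 now apply. ∎

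**Theorem 4.** Here $\Delta^2/\log l\to\kappa^2\big(\sqrt2+\sqrt{1/\beta-1}\big)^2$. The condition on $\beta$ lets us choose $\kappa>1$ and $\delta\in(0,1)$ so that eventually $\Delta^2\le(4-\delta)\log l$. Stability follows from Corollary 3. It remains to rule out recovery.

Let $\mathsf Q$ be the Erdős–Rényi law with edge probability $p$. For a pair $e$ of nodes, let $\ell_e$ be the likelihood ratio of Bernoulli$(p_{in})$ to Bernoulli$(p)$ at its edge indicator. Under $\mathsf Q$ it has mean 1 and variance $\Delta^2/n$. It is uniformly $1+o(1)$, since $\Delta=o(s)$. Write $\ell(P)=\prod_{e\in P}\ell_e$.

For a balanced labeling $\nu'$, let $P_{\nu'}$ be its set of same-label pairs. Let $\nu$ be the native labeling. The posterior density of $\nu'$ relative to the uniform prior is $\ell(P_{\nu'})/\mathcal Z$, where $\mathcal Z$ is the likelihood ratio of the graph with respect to $\mathsf Q$. In particular, $\mathbb P(\mathcal Z<e^{-N})\le e^{-N}$.

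Fix $x\in(0,1)$ and an integer $K>36/(\delta x)$. Call an intersection of a class of $\nu$ with a class of $\nu'$ a *large cell* if it has at least $n/K$ nodes. Given $\nu$, there are at most $(K+1)^N$ possible families $\mathcal C$ of large cells. Let $\mathcal C$ cover $m$ nodes, and let $P_{\mathcal C}$ be the set of pairs inside its cells, so that $|P_{\mathcal C}|\le mn/2$. We need three bounds.

1. Fix $u>0$ with $(1+u)(4-\delta)\le4-\delta/2$. For $e\in P_\nu$, we have $\mathbb E\ell_e^u=\mathbb E_{\mathsf Q}\ell_e^{1+u}=1+(1+o(1))u(1+u)\Delta^2/(2n)$. By Markov's inequality and a union bound, whp $\ell(P_{\mathcal C})\le e^{O(N)}l^{(1-\delta/9)m}$ for every $\mathcal C$.
2. If $\nu'$ has family $\mathcal C$, at most $Nn/(2K)$ pairs of $P_{\nu'}\setminus P_{\mathcal C}$ lie in $P_\nu$. Hence $\mathbb E\,\ell(P_{\nu'}\setminus P_{\mathcal C})\le l^{2N/K}$.
3. There are at most $lK$ large cells. So a uniform $\nu'$ has family $\mathcal C$ with probability at most $l^{lK}(e/l)^m$.

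Consider the prior average of $\ell(P_{\nu'})\mathbf 1_{m\ge xN}$. Its expectation on the event in bound 1 is at most
$$e^{O(N)}\,l^{\,lK+2N/K-\delta xN/9}\le e^{-2N},$$
because $l,n\to\infty$. Since $\mathcal Z\ge e^{-N}$ whp, a posterior sample $\nu'$ has $m<xN$ whp. In that case $|P_\nu\cap P_{\nu'}|\le(x+1/K)Nn/2$. As $x$ is arbitrary,
$$\mathbb E\sum_e\mathbb P(e\in P_\nu\mid\text{graph})^2=\mathbb E|P_\nu\cap P_{\nu'}|=o(Nn).\tag{S8}$$

Now take any partition computed from the graph, and fix $M$. At most $l/M$ of its classes have more than $Mn$ nodes, and these contribute at most $N/M$ to the agreement. Let $\hat P$ be the set of pairs inside the remaining classes, so that $|\hat P|\le MNn/2$. By (S8) and the Cauchy–Schwarz inequality, $\mathbb E|\hat P\cap P_\nu|=o(Nn)$.

If these remaining classes contribute $m'$ nodes to the agreement, convexity gives $|\hat P\cap P_\nu|\ge(m'^2/l-m')/2$. Hence $m'=o(N)$ in probability. Letting $M\to\infty$ completes the proof. ∎

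---

### References

[1] M. Girvan and M. E. J. Newman, Proc. Natl. Acad. Sci. USA **99**, 7821 (2002).

[2] A. Condon and R. M. Karp, Random Struct. Algorithms **18**, 116 (2001).

[3] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. Lett. **107**, 065701 (2011).

[4] R. R. Nadakuditi and M. E. J. Newman, Phys. Rev. Lett. **108**, 188701 (2012).

[5] L. Floretta, J. Liechti, A. Flammini and P. De Los Rios, arXiv:1306.2230.

[6] U. N. Raghavan, R. Albert and S. Kumara, Phys. Rev. E **76**, 036106 (2007).

[7] E. Abbe, J. Mach. Learn. Res. **18**(177), 1 (2018).

[8] I. Benjamini, S.-O. Chan, R. O'Donnell, O. Tamuz and L.-Y. Tan, Stoch. Process. Appl. **126**, 2719 (2016).

[9] G. Goel and A. Sah, arXiv:2609.14957.

[10] J. Chellig and N. Fountoulakis, arXiv:2311.09078.

[11] D. Mohan and P. Prałat, arXiv:2309.04691.

[12] H. Wang, J. Wei and Z. Zhang, arXiv:2209.03999.

[13] I. Dumitriu, M. Ju and H.-X. Wang, arXiv:2607.24652.

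[14] N. Shimizu and T. Shiraga, Random Struct. Algorithms **59**, 96 (2021).

[15] E. Mossel, J. Neeman and A. Sly, arXiv:1407.1591.

[16] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu, IEEE Trans. Inf. Theory **64**, 4872 (2018).

[17] C. Moore, arXiv:1702.00467.

[18] J. Pitman, J. Combin. Theory Ser. A **77**, 279 (1997).

[19] D. A. Freedman, Ann. Probab. **3**, 100 (1975).

[20] H. Finner, Ann. Probab. **20**, 1893 (1992).

[21] V. Chernozhukov, D. Chetverikov and K. Kato, Probab. Theory Relat. Fields **162**, 47 (2015).
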